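# Exact Decay Exponents of the Gradient-Memory Anchor Flow under Error Bounds: The Cost of Restoring Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Obini, Yao and Zeng proved an $O(t^{-2})$ objective rate for an accelerated flow with a gradient-memory anchor, a linear feedback of gain $\gamma$, and a cubic restoring–damping feedback of gain $\eta$. They asked whether error bounds lead to faster rates. We work in their range $\alpha\ge3$, $\frac12<a<1$, with convex objectives that have a locally Lipschitz gradient and an error bound of order $p\ge2$. We determine the worst-case decay exponent of the objective over all finite dimensions and initial data.

If $\gamma=0<\eta$ and $\alpha>3$, the rate is $O(t^{-2}\log^{-3}t)$. No prescribed vanishing factor improves this bound, even for multiples of the squared distance to a planar convex set. If $\gamma>0$, the exponent is $\min\{2\alpha,\operatorname{median}(\sigma,2\alpha/3,2\sigma)\}$, where $\sigma=p/(p-2)$. We also find the exponents for affine solution sets and, when $\gamma>0$, the exponent of convergence to the projection of the initial anchor.

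## 1. Introduction

### 1.1. Background and Motivation

Inertial dynamics often converge faster when the objective grows away from its solution set. For example, Nesterov's equation
$$\ddot x+\frac\alpha t\dot x+\nabla F(x)=0,\qquad \alpha\ge3,$$
has the rate $O(t^{-2})$ for convex $F$ and $O(t^{-2\alpha/3})$ for strongly convex $F$ [2, 3].

Izuchukwu, Obini, Yao and Zeng [1] couple this equation to an anchor $z$ that stores past gradients. They damp the phase $y=t\dot x+(\alpha-1)(x-z)$ by a linear and a cubic feedback. The rate $O(t^{-2})$ survives for all gains $\gamma,\eta\ge0$. Their experiment on oscillation suppression uses the cubic feedback alone [1, §6.3]. In their conclusion, they ask what error-bound or Polyak–Łojasiewicz conditions add.

The answer depends strongly on which feedback is present. It also depends on the shape of the solution set. Neither feedback efficiently removes motion along that set, and corners of the set can turn this motion into objective error.

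### 1.2. Main Contributions

Assume an error bound of order $p$ and put $\sigma=p/(p-2)$, with $\sigma=\infty$ for $p=2$. Under the assumptions of Section 2, the worst-case exponents of $F(x(t))-F^\star$ are as follows, where "med" denotes the median.

| Feedback | Arbitrary solution set | Affine solution set |
|---|---|---|
| $\gamma=0<\eta$ | $2$ | $\min\{\frac{2\alpha}3,\frac{2p}{p-1}\}$ |
| $\gamma=\eta=0$ (Nesterov, for comparison) | $\min\{\frac{2\alpha}3,2\sigma\}$ | $\min\{\frac{2\alpha}3,2\sigma\}$ |
| $\gamma>0,\ \eta\ge0$ | $\min\{2\alpha,\operatorname{med}(\sigma,\frac{2\alpha}3,2\sigma)\}$ | $\operatorname{med}(\sigma,\frac{2\alpha}3,2\sigma)$ |

*Table 1. Exact exponents over all finite dimensions and initial data.*

(i) For $\gamma=0<\eta$ and $\alpha>3$, we prove the bound $O(t^{-2}\log^{-3}t)$ and show that it is sharp in the plane, along a sequence of times. The cubic feedback thus removes the whole polynomial gain that an error bound gives Nesterov's equation.

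(ii) For $\gamma>0$, we find four regimes. Under the Polyak–Łojasiewicz condition ($p=2$), the decay is exponential for affine solution sets. In general, the sharp bound is $O(t^{-2\alpha})$.

(iii) For $\gamma>0$ and an affine solution set $S$, the convergence $x(t)\to P_S(z_0)$ proved in [1] has the exact worst-case exponent $\min\{\alpha-1,\frac1p\operatorname{med}(\sigma,\frac{2\alpha}3,2\sigma)\}$.

Each example consists of one objective and one trajectory on $[t_0,\infty)$.

### 1.3. Organization

Section 2 fixes the setting, and Section 3 discusses earlier work. Sections 4 and 5 treat $\gamma=0<\eta$ and $\gamma>0$. Section 6 constructs the remaining examples and proves Table 1, and Section 7 lists open points. Two technical lemmas are proved in the appendices.

## 2. Model and Standing Assumptions

Fix $t_0>0$, $\alpha\ge3$, $\frac12<a<1$ and $\gamma,\eta\ge0$. Set
$$\lambda=\alpha-1,\qquad \mu=2a-1,\qquad b=1-a,\qquad \ell=2\alpha/3 .$$
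For $M=\operatorname{Diag}(m_1,\dots,m_d)$, let $D_M(\xi)=\operatorname{Diag}(m_i^2\xi_i^2)$. The flow of [1] is
$$\dot x=\frac{y-\lambda(x-z)}t,\qquad \dot y=-\mu tg-\gamma y-\frac\eta tD_M(x-z)y,\qquad \dot z=-\frac b\lambda tg,\tag{2.1}$$
where $g=\nabla F(x)$. We write $z_0=z(t_0)$.

For $p\ge2$, let $\mathcal F_p$ consist of the convex functions $F:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradient and $S=\arg\min F\ne\emptyset$ that satisfy
$$F-F^\star\ge c_B\operatorname{dist}(\cdot,S)^p\quad\text{on each bounded set }B,\qquad c_B>0 .$$
Note that $\mathcal F_2\subset\mathcal F_p$. Along a trajectory, write $f=F(x)-F^\star$ and $N=x-P_S(x)$.

**Definition 2.1.** $R$ is the supremum of the numbers $r$ such that $f=O(t^{-r})$ for all $d$, all $M$, all $F\in\mathcal F_p$ and all initial data. The implied constant may depend on these choices. $R_{\rm aff}$ is defined in the same way with $S$ affine.

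We use the following facts from [1, Theorem 4.2, Proposition 5.1, Lemmas 5.1–5.2]. Solutions are unique and global, and $x,y,z$ are bounded. For $x^\star\in S$, the function
$$\mathcal E=\mu t^2f+\tfrac12|y|^2+\tfrac{\lambda^2\mu}{2b}|z-x^\star|^2$$
satisfies
$$\dot{\mathcal E}=\mu t\bigl(2f-\lambda\langle g,x-x^\star\rangle\bigr)-\gamma|y|^2-\frac\eta t\langle D_M(x-z)y,y\rangle\le0.\tag{2.2}$$
Hence $t^2f$ and $t\dot x$ are bounded. If $S$ is affine, then $\nabla F\perp S-S$.

In estimates for arbitrary $S$, put $\Pi=I$. In estimates for affine $S$, let $\Pi$ be the orthogonal projection onto $(S-S)^\perp$, so that $\dot N=\Pi\dot x$. In both cases $\Pi N=N$, $\Pi g=g$, and
$$|\dot N|\le|\Pi\dot x|,\qquad \tfrac{d}{dt}\tfrac12|N|^2=\langle N,\dot x\rangle,\qquad \langle N,g\rangle\ge f\ge c|N|^p.\tag{2.3}$$
The function $N$ is locally Lipschitz, and differential inequalities are understood almost everywhere. The positive constants $c,C$ may change from line to line.

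## 3. Relations with Existing Convergence Results

For Nesterov's equation, Aujol, Dossal and Rondepierre [4] prove optimal rates under growth and flatness conditions. Aujol, Dossal, Labarrière and Rondepierre [5] obtain the exponents $2\alpha/3$ for $p=2$ and $2\sigma$ for $p>2$, assuming large $\alpha$ and a sufficiently regular solution set. We borrow their use of the moving point $P_S(x(t))$ in Lyapunov functions. The obstruction $2\sigma$ comes from the power functions of [3].

Wang and Peypouquet [6, Theorem 2.2] prove $o(t^{-2\alpha})$ for a suitably tuned Hessian-damped system on convex Polyak–Łojasiewicz functions. Lemma 6.1 helps explain why the same exponent occurs here: on slow oscillations, the linear feedback acts like Hessian damping.

Prescribing a trajectory and then interpolating an objective is an established method, based on [7, 8]. Mixtures of spirals are used this way by Pokutta and Stellato [9]. The closest construction to ours is that of Pasechnyuk-Vilensky and Takáč [10, Theorem 3.1] for constant friction. They use nearly conical profiles and prevent the spiral from returning to its starting ray. Our spirals make an unbounded number of turns while the objective halves, and we separate the turns using Assouad's embedding theorem [11].

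Morteza [12] adds walls that act at successively later times to construct nonconvergent Nesterov trajectories for $\alpha<3$. Our polygons are also built inductively. For (2.1) with a nonzero feedback, we know of no earlier objective rate beyond those of [1].

## 4. Rates under the Cubic Feedback Alone

Throughout this section, $\gamma=0<\eta$ and $\alpha>3$.

### 4.1. The System in Logarithmic Time

Let $\tau=\log t$, let a prime denote $d/d\tau$, and set
$$\delta=\tau^{-3/2},\qquad v=t\dot x,\qquad G=at^2g,\qquad \zeta=x-z+\frac b{\lambda a}v .$$
Then $y=\lambda\zeta+\frac\mu av$, and (2.1) is equivalent to
$$x'=v,\qquad v'=-\lambda v-G+e,\qquad \zeta'=\frac\mu av+\frac b{\lambda a}e,\tag{4.1}$$
where
$$e=\mathcal P(\zeta,v):=-\eta D_M\Bigl(\zeta-\frac b{\lambda a}v\Bigr)\Bigl(\lambda\zeta+\frac\mu av\Bigr).$$
Put $E=\frac12|\Pi v|^2+at^2f$ and $W=E+\ell\langle N,v\rangle$. Since $2(\lambda-\ell)=\ell-2$, relations (2.3) and (4.1) give
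$$W'\le-(\ell-2)E+\langle e,\Pi v\rangle+\ell\langle N,e-\lambda v\rangle.\tag{4.2}$$

**Remark 4.1 (Initial time).** When $\gamma=0$, the substitution $t\mapsto\kappa t$ turns a trajectory for $F$ into one for $\kappa^2F$. An example may therefore be started at any convenient time.

### 4.2. Objective-Value Estimates

**Theorem 4.1.** *For every $M$ and $F\in\mathcal F_p$, every trajectory satisfies*
$$f(t)+|\dot x(t)|^2=O(t^{-2}\log^{-3}t).$$
*If $S$ is affine, then for every $\epsilon>0$,*
$$f(t)=O\Bigl(t^{-\ell+\epsilon}+(t^2\log^{3/2}t)^{-p/(p-1)}\Bigr).$$

*Proof.* Let $Q=\frac{\eta\lambda}4\sum_i m_i^2\zeta_i^4$ and $\bar e=\mathcal P(\zeta,0)=-\nabla_\zeta Q$. Then
$$|\bar e|^2\asymp Q^{3/2},\qquad \|\partial_v\mathcal P(\zeta,v)\|\le C(\sqrt Q+|v|^2).\tag{4.3}$$
We first take $\Pi=I$.

*Step 1: $\liminf(E+Q)=0$.* Since $\lambda>2$, identity (2.2) shows that $\langle G,x-x^\star\rangle$ and $\langle D_M(x-z)y,y\rangle$ are integrable in $\tau$. So are $t^2f$ and $|e|^2$. Integrating
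$$\Bigl(\langle x-x^\star,v\rangle+\tfrac\lambda2|x-x^\star|^2\Bigr)'=|v|^2+\langle e-G,x-x^\star\rangle$$
gives $\int^\tau|v|^2=O(\sqrt\tau)$. Hence the time average of $E+\langle D_M(x-z)y,y\rangle$ tends to zero. The claim follows because $\langle D_M(x-z)y,y\rangle=4\lambda Q/\eta+O(|v|)$.

*Step 2: decay of $Q$.* By (2.3), $|N|\le Ct^{-2/p}$. For large $C_0$, the function
$$\mathcal L=W+\frac a\mu Q+C_0t^{-2/p}$$
is therefore comparable to $E+Q+t^{-2/p}$. It also satisfies
$$\mathcal L'\le-(\ell-2)E+\langle e-\bar e,v\rangle-\frac b{\lambda\mu}\langle\bar e,e\rangle-t^{-2/p}.$$
When $\mathcal L$ is small, (4.3) gives $|e-\bar e|\le C\sqrt{\mathcal L}\,|v|$, and then
$$\mathcal L'\le-c\bigl(E+Q^{3/2}+t^{-2/p}\bigr)\le-c\mathcal L^{3/2}.$$
By Step 1, $\mathcal L$ becomes small, so it stays small and $\mathcal L=O(\tau^{-2})$. In particular, $e=O(\delta)$.

*Step 3: decay of $E$.* Now (4.2) gives $W'\le-cW+C\delta^2$. Thus $E=O(\delta^2)$, which is the first assertion.

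*Step 4: affine $S$.* Use the corresponding $\Pi$ and put $\hat e=\mathcal P(\zeta,v-\Pi v)$. Since $\Pi G=G$, both $\zeta'$ and $(v-\Pi v)'$ are $O(\delta)$. Hence
$$|\hat e|+|\hat e'|\le C\delta,\qquad |e-\hat e|\le C|\Pi v|/\tau .$$
For $\widehat W=W-\langle N,\hat e\rangle$, we obtain
$$\widehat W'\le-(\ell-2-C/\tau)E+C\delta|N|,\qquad |\widehat W-E|\le C\delta|N|.$$
Let $B=t^2(\delta/t^2)^{p/(p-1)}$. For any $\epsilon_1>0$, Young's inequality gives
$$\delta|N|\le C\delta t^{-2/p}E^{1/p}\le\epsilon_1E+C_{\epsilon_1}B.$$
So, for small $\epsilon$ and large $\tau$,
$$\widehat W'\le-(\ell-2-\epsilon)\widehat W+CB,\qquad E\le2\widehat W+CB .$$
We may assume $\ell-\epsilon\ne2p/(p-1)$, and integration completes the proof. ∎

### 4.3. Sliding along a Convex Polygon

Both examples in this section use the following observation. If a scalar function satisfies $\xi'=-k\xi^3+O(\epsilon_1\delta)$ with $k>0$, then $Z=\pm\sqrt{2k\tau}\,\xi$ satisfies
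$$2\tau Z'=Z-Z^3+O(\epsilon_1).\tag{4.4}$$
If $\epsilon_1$ is small and $Z$ starts at $1$, it remains in $[3/4,5/4]$.

**Lemma 4.1 (Sliding).** *Let $d=2$ and $m_1m_2\ne0$. There are $\epsilon\in(0,1)$, a time $\tau_0$, initial data with $x(\tau_0)=0$, and constants $c,C$ with the following property. Let $\psi$ be any convex function on $\mathbb R$ with $\psi(0)=0$ and slopes in $[0,\epsilon]$. Then the trajectory for $F=\frac12\operatorname{dist}(\cdot,\operatorname{epi}\psi)^2$ satisfies*
$$v_1\ge c\delta,\qquad |v|+|e|\le C\delta\qquad(\tau\ge\tau_0),$$
*and its height $h=x_2-\psi(x_1)$ is nonpositive at arbitrarily large times.*

*Proof.* Put
$$k_1=\eta m_1^2,\qquad k_2=b\eta m_2^2/a,\qquad Z_1=-\sqrt{2k_1\tau}\,\zeta_1,\qquad Z_2=\sqrt{2k_2\tau}\,\zeta_2 .$$
Start from $x=0$, $Z_1=Z_2=1$ and $v=(-k_1\zeta_1^3,0)$. Work on the maximal interval where $Z_1,Z_2\in[1/2,2]$ and $|v|\le1/\tau$. We take $\epsilon_1=\epsilon+\tau_0^{-1/2}$ small. All constants below are independent of $\psi$, $\epsilon$ and $\tau_0$.

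On this interval,
$$e_i=-\eta\lambda m_i^2\zeta_i^3\bigl(1+O(\tau^{-1/2})\bigr),\qquad e_1\asymp\delta,\qquad -e_2\asymp\delta .$$
Since $|N|\le C\sqrt E/t$, we have $W\asymp E$, and (4.2) gives $W'\le-cW+C\delta^2$. Hence $|v|+|N|\le C\delta$.

*Horizontal motion.* The slope condition gives $0\le G_1\le-\epsilon G_2$. The equation for $v_2$ shows that
$$\int_{\tau_0}^\tau\exp(-\lambda(\tau-s))\,(-G_2(s))\,ds=O(\delta).$$
The function $\rho=v_1+k_1\zeta_1^3$ starts at zero and satisfies $\rho'+\lambda\rho=-G_1+O(\tau^{-1/2}\delta)$. It follows that $\rho=O(\epsilon_1\delta)$. Thus
$$v_1\ge c\delta,\qquad \zeta_1'=-k_1\zeta_1^3+O(\epsilon_1\delta),$$
and (4.4) keeps $Z_1$ in $[3/4,5/4]$.

*Vertical motion.* We always have $h\ge-2|N|\ge-C\delta$. Suppose that $h(\tau_1)=0$ and $h>0$ on $(\tau_1,\tau]$. There $G=0$ and $\psi(x_1)$ is nondecreasing, so
$$0<\lambda h(\tau)\le v_2(\tau_1)-v_2(\tau)+\int_{\tau_1}^\tau e_2\le C\delta(\tau_1)-c\int_{\tau_1}^\tau\delta .$$
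Therefore $\tau-\tau_1\le C$, and $h=O(\delta)$ throughout. The function $\xi=\zeta_2-\frac\mu ah$ satisfies
$$\xi'=\frac\mu a(\psi(x_1))'+\frac b{\lambda a}e_2=-k_2\xi^3+O(\epsilon_1\delta).$$
By (4.4), $Z_2$ stays within $O(1/\tau)$ of $[3/4,5/4]$.

All the inequalities defining the interval hold strictly, so the interval is infinite. The bound $\tau-\tau_1\le C$ gives the last assertion. ∎

**Theorem 4.2 (Sharpness).** *Let $d=2$ and $m_1m_2\ne0$, and let $\varepsilon(t)>0$ tend to zero. There are a closed convex set $S$, a positive multiple $F$ of $\operatorname{dist}(\cdot,S)^2$, a trajectory, and times $t_k\to\infty$ such that*
$$f(t_k)\ge\varepsilon(t_k)\,t_k^{-2}\log^{-3}t_k .$$

*Proof.* Use the data of Lemma 4.1. Set $\varsigma_k=(1-2^{-k})\epsilon$, $\psi_0=0$ and $T_0=\exp\tau_0$.

Suppose that $\psi_k$ has slopes in $[0,\varsigma_k]$. Choose a large $T=T_{k+1}>T_k+2$ at which its trajectory has $h\le0$. Let $\psi_{k+1}$ equal $\psi_k$ to the left of $x_1(T)$ and continue with slope $\varsigma_{k+1}$ to the right.

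Since $x_1$ increases and $N_1\ge0$, the projections of $x(t)$ for $t\le T$ have abscissa at most $x_1(T)$. They belong to the new, smaller epigraph, so the trajectory up to time $T$ is unchanged. Later corners lie further to the right. The same argument therefore applies to $\psi=\sup_k\psi_k$, which also satisfies the hypotheses of Lemma 4.1. Let $S=\operatorname{epi}\psi$.

For $T=T_{k+1}$ and $j\in\{k,k+1\}$, put
$$L_j(\xi)=\varsigma_j(\xi_1-x_1(T))-\xi_2+\psi(x_1(T)).$$
These functions are nonpositive on $S$, so $L_j(x)\le2|N|$. Also $L_j(x(T))\ge0$.

Let $D$ be the maximum of $|N|$ on $[T-1,T+1]$, and evaluate $\delta$ at $\log T$. On this interval, $|\ddot x|\le D+C\delta/T^2$. Taylor's formula gives
$$4D\ge L_{k+1}(x(T+1))+L_k(x(T-1))\ge(\varsigma_{k+1}-\varsigma_k)\frac{c\delta}T-2D-\frac{C\delta}{T^2}.$$
For large $T$, it follows that $f\ge c\,4^{-k}T^{-2}\log^{-3}T$ somewhere on $[T-1,T+1]$. The constant does not depend on $T$ or on later choices.

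The rescaling in Remark 4.1 is fixed by $\tau_0$. Choosing each $T_{k+1}$ large enough now gives the assertion. ∎

### 4.4. A Slow Trajectory with a Unique Minimizer

**Proposition 4.1.** *Let $d=1$ and $m_1\ne0$. There are $F\in\mathcal F_p$ with $S=\{0\}$ and a trajectory with*
$$f\asymp(t^2\log^{3/2}t)^{-p/(p-1)}.$$
*For $p=2$, the function $F$ is strongly convex.*

*Proof.* Prescribe $x=(\delta/t^2)^{1/(p-1)}$. Then $v,v',v''$ decay exponentially in $\tau$. Put $k=b\eta m_1^2/a$, and solve the last equation of (4.1) from $\zeta(\tau_0)=-(2k\tau_0)^{-1/2}$, with $\tau_0$ large. By (4.4), $-\zeta\asymp\tau^{-1/2}$.

Define $G=e-\lambda v-v'$ and $g=G/(at^2)$. Then $G\asymp\delta$ and $G'=O(\delta/\tau)$. Consequently,
$$g\asymp x^{p-1},\qquad g'/g\to-2,\qquad x'/x\to-2/(p-1).$$
For large times, $g=\varphi(x)$ with $d\varphi/dx\asymp x^{p-2}$. Extend $\varphi$ to the right with slope one, and then as an odd function. Take $F(\xi)=\int_0^\xi\varphi$ and apply Remark 4.1. ∎

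**Remark 4.2 (Interpretation).** If $\gamma=\eta=0$, a trajectory can rest at a minimizer while the anchor is elsewhere. The cubic feedback forces this gap to close, in these examples only like $(\log t)^{-1/2}$. Meanwhile it pushes $x$ with a force of order $t^{-2}\log^{-3/2}t$. Increasing $\alpha$ does not change this order.

## 5. Rates under the Linear Phase Feedback

Throughout this section, $\gamma>0$. Put $u=y/t$ and $w=\lambda(z-x)/t$. Then
$$\dot x=u+w,\qquad \dot u=-\mu g-\Gamma u,\qquad \dot w=-bg-\frac\alpha tw-\frac\lambda tu,\tag{5.1}$$
where
$$\Gamma=\Bigl(\gamma+\frac1t\Bigr)I+\frac{\eta t}{\lambda^2}D_M(w)\succeq\gamma I.$$
Since $x-z$ is bounded, $\Gamma=\gamma I+O(1/t)$.

### 5.1. Lyapunov Estimates

**Theorem 5.1.** *For every $M$ and $F\in\mathcal F_p$, every trajectory satisfies the following estimates.*

*(i) $f=O(t^{-\min\{\ell,2\sigma\}})$, with an extra factor $\log^\sigma t$ if $\ell=2\sigma$.*

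*(ii) $f=O(t^{-\min\{2\alpha,\sigma\}})$, with an extra factor $\log t$ if $\sigma=2\alpha$.*

*(iii) If $S$ is affine, then $f=O(t^{-\sigma})$ for $p>2$, and $f$ decays exponentially for $p=2$.*

*The same bounds hold for $|u|^2$.*

*Proof.* Set
$$K=\frac{|\Pi w|^2}{2b},\qquad H=f+\frac{|u|^2}{2\mu}+K,\qquad I_1=\frac{\langle N,u\rangle}\mu,\qquad I_2=\frac{\langle N,w\rangle}b .$$
Equations (5.1) and (2.3) give
$$
\begin{aligned}
\dot H&\le-\frac\gamma\mu|u|^2-\frac{2\alpha}tK+\frac Ct|u|\sqrt H,\\
\dot I_1&=-\langle N,g\rangle+O\bigl(|u|(\sqrt H+|N|)\bigr),\\
\dot I_2&\le2K-\langle N,g\rangle-\frac\alpha tI_2+O\bigl(|u|(\sqrt H+|N|/t)\bigr).
\end{aligned}
$$
The last relation is an equality in the affine setting. Below, products containing $|u|$ are absorbed into $-\frac\gamma\mu|u|^2$ by Young's inequality.

**Proof of (i).** Take
$$W=H+\frac\ell tI_2+\frac{\ell(\alpha+1-\ell)}{2bt^2}|N|^2 .$$
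We have $\frac d{dt}\frac12|N|^2=bI_2+\langle N,u\rangle$. In the resulting bound for $\dot W+\ell W/t$, the terms in $K/t$, $f/t$ and $I_2/t^2$ cancel. Hence
$$\dot W+\frac\ell tW\le C\Bigl(\frac H{t^2}+\frac{|N|^2}{t^3}\Bigr),\qquad H\le2W+\frac{C|N|^2}{t^2}.$$
Let $Y(t)=\sup_{T\le s\le t}s^\ell H(s)$. Integrating and using $|N|^2\le CH^{2/p}$, we obtain
$$Y\le C_T+\frac CTY+CJ\,Y^{2/p},\qquad J(t)=T^{\ell/\sigma-2}+\int_T^ts^{\ell/\sigma-3}\,ds,$$
where $C$ is independent of $T$. Fix $T$ large. For $p=2$, we have $J=O(T^{-2})$, so $Y$ is bounded. For $p>2$, we get $Y=O(1+J^\sigma)$. This proves (i).

**Proof of (ii).** For each $\epsilon>0$ and large $t$, the error bound gives
$$|N|^2/t\le\epsilon f+C_\epsilon t^{-\sigma},\tag{5.2}$$
where $t^{-\infty}=0$. The function $W=H+(2\alpha+1)I_1/t$ satisfies
$$\dot W+\frac{2\alpha}tW\le-\frac ft+\frac{C(H+|N|^2)}{t^2},\qquad |W-H|\le\frac H2+Ct^{-\sigma}.$$
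By (5.2), $\dot W\le-(2\alpha/t-C/t^2)W+Ct^{-1-\sigma}$. Integration proves (ii).

**Proof of (iii).** In the affine setting,
$$2\dot I_1-\dot I_2\le-H+C(|u|+|N|/t)(\sqrt H+|N|).$$
Let $W=H+\theta(2I_1-I_2)$.

For $p>2$, take $\theta=k/t$ with $k>3\sigma$. Then
$$\dot W\le-\frac ktH+\frac{C(H+|N|^2)}{t^2},\qquad |W-H|\le \frac H2+Ct^{-\sigma}.$$
By (5.2), $\dot W\le-kW/(3t)+Ct^{-1-\sigma}$ for large $t$. Thus $H=O(t^{-\sigma})$.

For $p=2$, we have $|N|^2\le CH$. Take $\theta$ to be a small constant. Then $W\asymp H$ and $\dot W\le-(\theta-C\theta^2-C/t)H$, which gives exponential decay. ∎

**Remark 5.1.** Estimate (i) for $f$ also holds when $\gamma=\eta=0$. In its proof, replace $(u,w,b)$ by $(0,\dot x,a)$.

### 5.2. Repeated Collisions

Call a solution of (5.1) *free* when $g=0$. For such a solution,
$$\tfrac d{dt}|u|\le-\gamma|u|,\qquad \tfrac d{dt}(t^\alpha w)=-\lambda t^{\alpha-1}u.$$
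Thus $t^\alpha\dot x$ has a limit $\mathbf v$. For $T$ large in terms of $\alpha$ and $\gamma$,
$$|t^\alpha\dot x(t)-T^\alpha w(T)|\le2T^\alpha|u(T)|\qquad(t\ge T).\tag{5.3}$$

**Lemma 5.1 (One collision).** *Let $\sigma>\alpha$. There is $\kappa>0$ with the following property. Take a free solution and a unit vector $n$ with $\nu_0=\langle n,\mathbf v\rangle>0$. From a sufficiently large time $T$, continue it with*
$$g=\kappa L(x)_+^{p-1}n,\qquad L(\xi)=\langle n,\xi-x(T)\rangle .$$
*Then $L(x(t))<0$ from some time $T'>T$ onward, and*
$$|t^\alpha\dot x(t)-\mathbf v+m(t)\nu_0n|\le\nu_0/20\qquad(t\ge T),$$
*where $m(t)\in[0,2]$ and $m(t)=2$ for $t\ge T'$. Moreover,*
$$\max_{[T,T']}\frac\kappa pL(x)_+^p\ge\frac{\nu_0^2}{4b}T^{-2\alpha}.$$

*Proof.* Put $\nu=\nu_0T^{-\alpha}$, $A=(\nu^2/(b\kappa))^{1/p}$ and $\omega=\nu/A$. For large $T$ we have $\omega\le(b\kappa)^{1/p}$. Also $\omega T\to\infty$, because $\sigma>\alpha$. Use the variables
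$$s=\omega(t-T),\qquad X=L(x)/A,\qquad U=u/\nu,\qquad Y=(t^\alpha w-\mathbf v)/\nu_0 .$$
Initially $X=0$ and $U,Y=o(1)$ as $T\to\infty$. On bounded $s$-intervals, while $X$ and $Y$ stay bounded, (5.1) gives
$$|U|\le C\kappa^{1/p}+o(1),\qquad X_s=1+\langle n,Y+U\rangle+o(1),\qquad Y_s=-X_+^{p-1}n+o(1).$$
The constant $C$ does not depend on the free solution or on $n$.

Let $\bar X_{ss}=-\bar X_+^{p-1}$, with $\bar X(0)=0$ and $\bar X_s(0)=1$. This solution reaches $\bar X^p=p/2$ and returns to zero at some $s_*$ with slope $-1$. Put $m=1-\bar X_s$. By Gronwall's inequality, $(X,Y)$ is within $C\kappa^{1/p}+o(1)$ of $(\bar X,-mn)$ on $[0,s_*+1]$.

Take $\kappa$ small and let $T'$ correspond to $s_*+1$. The assertions then hold on $[T,T']$, and $L(x(T'))<0$. By (5.3), the free continuation satisfies the velocity estimate with $m=2$. It has $\langle n,\dot x\rangle<0$, so it is the actual continuation. ∎

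**Theorem 5.2.** *Let $\sigma>\alpha$ and $d=2$, let $M$ be arbitrary, and let $\varepsilon(t)>0$ tend to zero. There are a closed convex set $S$ and a trajectory for $F=\frac\kappa p\operatorname{dist}(\cdot,S)^p$ such that $f(t_k)\ge\varepsilon(t_k)t_k^{-2\alpha}$ for some times $t_k\to\infty$.*

*Proof.* Start from the free solution with $u=0$ and $\dot x=t^{-\alpha}(1,0)$. Put $\theta_k=2^{-k-2}$ for $k\ge1$.

At step $k$, let $\phi_{k-1}$ be the polar angle of the current limit $\mathbf v$. Apply Lemma 5.1 with
$$\chi_k=\phi_{k-1}+\theta_k,\qquad n_k=(\sin\chi_k,-\cos\chi_k).$$
Here $\nu_0=|\mathbf v|\sin\theta_k$. Choose $T_k\ge k$ after the preceding collision has ended, and so large that $\varepsilon\le\nu_0^2/(4b)$ on $[T_k,\infty)$. Let $L_k$ be the corresponding affine function.

The velocity error in the lemma changes angles by at most $\theta_k/10$. Hence
$$\arg\dot x-\chi_k\in[-1.1,1.1]\,\theta_k\ \text{ on }[T_k,T_{k+1}],\qquad \arg\dot x-\chi_k\in[0.9,1.1]\,\theta_k\ \text{ on }[T_k',T_{k+1}].$$
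Likewise, $\chi_{k+1}-\chi_k\in[1.4,1.6]\,\theta_k$. All these angles lie in $[-0.1,0.6]$.

It follows that $\arg\dot x<\chi_k$ before $T_k$ and $\arg\dot x>\chi_k$ after $T_k'$. Thus $L_k(x(t))\le0$ outside $[T_k,T_k']$.

Let $S=\bigcap_k\{L_k\le0\}$. During collision $k$, the point $x-L_k(x)_+n_k$ belongs to $S$, because $\langle n_j,n_k\rangle>0$ for every $j$. It therefore equals $P_S(x)$. Between collisions, $x\in S$. So the force used in the construction is $\nabla F(x)$ at all times, and Lemma 5.1 gives the lower bound. ∎

## 6. Prescribed Trajectories and Exact Exponents

### 6.1. Recovering the Force

Put $(a_0,\beta)=(a,0)$ if $\gamma=0$, and $(a_0,\beta)=(b,\mu/(b\gamma))$ if $\gamma>0$.

**Lemma 6.1.** *Let $V$ and $\omega$ be positive multiples of $t^{-r/2}$ and $t^{k-1}$, where $r>2$ and $0\le k\le1$. If $\gamma>0$, assume $k\le1/2$. Let $x$ be a smooth curve with $x^{(j)}=O(V\omega^{j-1})$ for $0\le j\le4$, and put $q=-\ddot x-\frac\alpha t\dot x$. For large $t$, there are functions $y,z,g$ that satisfy the three equations (2.1) and*
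$$a_0g=q-\beta\dot q+o(V/t),\qquad a_0\dot g=\dot q+o(V\omega^2).\tag{6.1}$$
*For $\gamma>0$, the estimates are uniform over $\eta\|M\|^2\le1$.*

Appendix A contains the proof. In each application, it remains to find $F$ with $\nabla F(x(t))=g(t)$ for $t\ge T$.

**Remark 6.1 (Initial time).** For $\gamma=0$, Remark 4.1 moves $T$ to $t_0$. For $\gamma>0$, the examples below have $\nabla F(0)=0$. The time $T$, a bound on the data at $T$, and a global Lipschitz constant of $\nabla F$ are uniform over $\eta\|M\|^2\le1$. On $[t_0,T]$, the vector $U=(x,y,z)$ obeys
$$|\dot U|\le C|U|+C\eta\|M\|^2|U|^3.$$
Thus the solution extends back to $t_0$ when the gain $\eta$ is small. Finally, if $U$ solves the system for $(F,\epsilon^2\eta)$, then $\epsilon U$ solves it for $(\epsilon^2F(\cdot/\epsilon),\eta)$. This covers every $\eta$.

**Proposition 6.1.** *If $\sigma<\alpha$, there are $F\in\mathcal F_p$ on $\mathbb R$ with $S=\{0\}$ and a trajectory with $f\asymp|x|^p\asymp t^{-2\sigma}$.*

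*Proof.* Apply Lemma 6.1 to $x=t^{1-\sigma}$, with $V=t^{-\sigma}$ and $\omega=1/t$. Here $q=(\sigma-1)(\alpha-\sigma)t^{-\sigma-1}$. Hence $g\asymp x^{p-1}$ and $\dot g/\dot x\asymp x^{p-2}$. Define $F$ as in Proposition 4.1. ∎

### 6.2. Spirals with Separated Turns

**Lemma 6.2.** *Given $K,\Lambda\ge1$, there are $n\in\mathbb N$, $h_0\in(0,1)$ and a smooth curve $\Psi$ from $[1,\infty)$ to the unit sphere of $\mathbb R^n$ with the following properties. Here $h=|\log(s_2/s_1)|$.*

*(a) $\Psi^{(j)}(s)=O(s^{-3/16-j/4})$ for each $j\ge1$.*

*(b) $\langle\Psi(s_1),\Psi(s_2)\rangle\ge0$, with equality if $h_0\le h\le\Lambda$.*

*(c) If $s_1$ is large, $|s_2-s_1|\ge1$ and $h\le h_0$, then*
$$|\Psi(s_1)-\Psi(s_2)|^2\ge\max\{Kh,\ cs_1^{-7/8}\}.$$

Appendix B contains the proof.

**Proposition 6.2.** *Let $\ell<r<2\sigma$, and assume one of the following:*

- *(A) $\gamma=0$ and $r<2\alpha$;*
- *(B) $\gamma>0$ and $\sigma<r<2\alpha$;*
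- *(C) $\gamma>0$ and $r=\sigma$.*

*Then there is a dimension $d$ such that, for every $M$, some $F\in\mathcal F_p$ with globally Lipschitz gradient and $S=\{0\}$ has a trajectory with $f\asymp|x|^p\asymp t^{-r}$.*

*Proof. Step 1: the curve.* Put
$$k=1-\frac r{2\sigma},\qquad \omega=\omega_0t^{k-1},\qquad s=\frac{\omega t}k,\qquad V=\omega t^{-r/p}=\omega_0t^{-r/2}.$$
In cases (A) and (B), take $\omega_0=1$ and $\bar\alpha=\alpha$. In case (C), choose $\omega_0>0$ so that $\bar\alpha=\alpha+\beta\omega_0^2$ lies in $(r/2,3r/2)$. In every case,
$$\vartheta:=\bar\alpha/r-1/2\in(0,1).$$

For two times $t_1,t_2$, set $h=|\log(s_2/s_1)|$ and $\rho=(s_1/s_2)^{c_*}$, where $c_*=r/(pk)$. Then $V_2^2=\rho^pV_1^2$. Choose $K$ and $\Lambda$ so that
$$\vartheta\rho^p+1-\vartheta\ge2\rho\quad(h\ge\Lambda),\qquad 2|\rho-1|+|\rho^p-1|\le Kh/8\quad(h\le1).\tag{6.2}$$
With $\Psi$ from Lemma 6.2, define in $\mathbb C^n=\mathbb R^{2n}$
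$$x=t^{-r/p}\hat x,\qquad \hat x=\mathrm e^{is}\Psi(s).$$

*Step 2: force and values.* Since $\dot s=\omega$ and $\Psi\perp\Psi_s$,
$$\dot x=V\mathrm e^{is}(i\Psi+\Psi_s-c_*\Psi/s),\qquad |\dot x|^2=V^2(1+|\Psi_s|^2+c_*^2/s^2).$$
Property (a) gives $|\Psi_s||\Psi_{ss}|=o(1/s)$. Therefore
$$\langle q,\dot x\rangle=\Bigl(\frac r2-\alpha+o(1)\Bigr)\frac{V^2}t,\qquad \dot q=\omega^2\dot x+o(V\omega^2).$$
Lemma 6.1 applies, and $\beta\dot q=O(V/t)=O(V\omega/s)$. It yields
$$a_0g=V\omega\bigl(\hat x-2i\mathrm e^{is}\Psi_s+O(s^{-11/16})\bigr),\qquad a_0\dot g=V\omega^2(i\hat x+o(1)).\tag{6.3}$$
Define $f(t)=-\int_t^\infty\langle g,\dot x\rangle$. By (6.1),
$$a_0\dot f=(\vartheta+o(1))\frac d{dt}V^2,\qquad a_0f=(\vartheta+o(1))V^2.\tag{6.4}$$

*Step 3: the interpolation inequality.* We claim that, for some $L$ and all sufficiently large $t_1,t_2$,
$$\mathcal B:=f_2-f_1-\langle g_1,x_2-x_1\rangle\ge\frac{|g_1-g_2|^2}{2L}.\tag{6.5}$$
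Subscripts here denote values at the two times. There are three cases.

First let $h\ge h_0$. By (6.3) and (6.4),
$$a_0\mathcal B/V_1^2=\vartheta\rho^p+1-\vartheta-\rho\langle\hat x_1,\hat x_2\rangle+o(1+\rho^p).$$
Property (b) and (6.2) give $\mathcal B\ge c(V_1^2+V_2^2)$. This suffices because $\omega$ is bounded.

Next let $|s_2-s_1|\le1$. We have
$$\mathcal B=\int_{t_1}^{t_2}\int_{t_1}^{t}\langle\dot g(\tilde t),\dot x(t)\rangle\,d\tilde t\,dt .$$
The integrand is at least $a_0^{-1}V_1^2\omega_1^2(\cos1-o(1))$. Also $|g_1-g_2|\le CV_1\omega_1^2|t_2-t_1|$, so (6.5) holds.

In the remaining case, put $\Delta=|\hat x_1-\hat x_2|$. We have
$$\Delta^2=2-2\cos(s_2-s_1)\langle\Psi_1,\Psi_2\rangle.$$
By (b), $\Delta\ge|\Psi_1-\Psi_2|$ and $\Delta\ge|\sin(s_2-s_1)|$. Hence
$$\bigl|\langle i\mathrm e^{is_1}\Psi_s(s_1),\hat x_1-\hat x_2\rangle\bigr|=|\sin(s_2-s_1)|\,\bigl|\langle\Psi_s(s_1),\Psi_2-\Psi_1\rangle\bigr|=o(\Delta^2).$$
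By (c), $Kh\le\Delta^2$ and $\Delta\ge cs_1^{-7/16}$. In particular, $s_1^{-11/16}\Delta=o(\Delta^2)$. Relations (6.2)–(6.4) now give
$$a_0\mathcal B/V_1^2\ge\tfrac12\Delta^2-o(\Delta^2)-2|\rho-1|-|\rho^p-1|\ge\tfrac14\Delta^2 .$$
On the other hand,
$$|g_1-g_2|\le CV_1\omega_1(\Delta+h+s_1^{-7/16})\le CV_1\Delta.$$
This proves (6.5).

*Step 4: the objective.* Put $\xi_t=x(t)-g(t)/L$ and $\phi_t=f(t)-|g(t)|^2/(2L)$. Inequality (6.5) is equivalent to
$$\phi_{t_2}\ge\phi_{t_1}+\langle g_1,\xi_{t_2}-\xi_{t_1}\rangle .$$
After increasing $L$, we have $\phi_t\ge f(t)/2\ge c_0|\xi_t|^p$ for $t\ge T$ and some $c_0>0$. Define
$$\Phi(\xi)=\max\Bigl\{c_0|\xi|^p,\ \sup_{t\ge T}\bigl[\phi_t+\langle g(t),\xi-\xi_t\rangle\bigr]\Bigr\}.$$
This is a finite convex function with $\Phi(\xi_t)=\phi_t$ and $g(t)\in\partial\Phi(\xi_t)$. Letting $t\to\infty$ gives $\Phi(0)=0$.

The Moreau envelope
$$F(X)=\min_\xi\{\Phi(\xi)+\tfrac L2|X-\xi|^2\}$$
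is convex and has an $L$-Lipschitz gradient. At $X=x(t)$, the minimum is attained at $\xi_t$. Hence $F(x(t))=f(t)$ and $\nabla F(x(t))=g(t)$. Finally,
$$F(0)=0,\qquad F(X)\ge\min\{c_0|X/2|^p,\ L|X|^2/8\}.$$
Thus $F\in\mathcal F_p$ and $S=\{0\}$. Remark 6.1 completes the proof. ∎

### 6.3. The Exponents

**Theorem 6.1.** *Under the assumptions of Section 2, $R$ and $R_{\rm aff}$ have the values in Table 1.*

*Proof.* The decay estimates are Theorems 4.1 and 5.1 and Remark 5.1. When $\alpha=3$ and $\gamma=0$, we use (2.2) instead. It remains to exclude larger exponents.

Let $\gamma=0<\eta$.

- Theorem 4.2 gives $R\le2$ when $\alpha>3$.
- If $\ell\ge2p/(p-1)$, Proposition 4.1 gives the bound on $R_{\rm aff}$.
- Otherwise $\ell<2\sigma$, and we let $r\downarrow\ell$ in Proposition 6.2(A). This also settles $\alpha=3$.

For $\gamma=\eta=0$, use Proposition 6.1 if $\ell\ge2\sigma$, and Proposition 6.2(A) otherwise.

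Let $\gamma>0$.

- If $\ell\ge2\sigma$, use Proposition 6.1.
- If $\sigma\le\ell<2\sigma$, let $r\downarrow\ell$ in Proposition 6.2(B).
- If $\ell<\sigma<\infty$, use Proposition 6.2(C).

These three examples have $S=\{0\}$, so they bound both exponents. If $\sigma>2\alpha$, Theorem 5.2 also gives $R\le2\alpha$. ∎

**Corollary 6.1 (Distance and selection).** *Let $\gamma>0$. In the sense of Definition 2.1, the exponent of $\operatorname{dist}(x(t),S)$ is $R/p$. For affine $S$, the exponent of $|x(t)-P_S(z_0)|$ is $\min\{\alpha-1,R_{\rm aff}/p\}$.*

*Proof.* We have $|N|\le Cf^{1/p}$, and all the examples for $\gamma>0$ satisfy $f\asymp|N|^p$. This proves the first assertion.

For affine $S$, let $\Pi^\perp=I-\Pi$. Since $\Pi^\perp z$ is constant,
$$x-P_S(z_0)=N-\frac t\lambda\Pi^\perp w .$$
Fix $0<r<R_{\rm aff}$. From $\Pi^\perp\dot u=-\gamma\Pi^\perp u+O(|u|/t)$, we get $\Pi^\perp u=O(t^{-1-r/2})$. Integrating $\frac d{dt}(t^\alpha\Pi^\perp w)=-\lambda t^{\alpha-1}\Pi^\perp u$ gives
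$$t\,\Pi^\perp w=O(t^{-\lambda}+t^{-r/2}\log t).$$
Since $p\ge2$, the claimed exponent is achieved.

The examples with $S=\{0\}$ exclude exponents above $R_{\rm aff}/p$. For distinct $x_0,z_0\in S$ and $y(t_0)=0$, the trajectory is $x=z_0+(t_0/t)^\lambda(x_0-z_0)$. This excludes exponents above $\alpha-1$. ∎

## 7. Conclusion

The variants of the anchor flow share the guarantee $O(t^{-2})$, but an error bound separates them. For $p=2$, the worst-case exponent is $2$ with the cubic feedback alone, $2\alpha/3$ with no feedback, and $2\alpha$ with the linear feedback.

Several finer questions remain. In the regime $2\alpha/3$, the spirals approach the exponent in dimensions that depend on the accuracy, so we have not determined the exponent in each fixed dimension. We have not shown that the two logarithms in Theorem 5.1 are necessary. We also leave open the sharp rates for the gradient norm, and for convergence of the trajectory when $S$ is not affine.

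## Appendix A. Proof of Lemma 6.1

**The case $\gamma=0$.** Use (4.1). We have $|x|+|v|\le CtV$, and $tV$ decays exponentially in $\tau$. The equation
$$\zeta(\tau)=\frac\mu ax(\tau)-\frac b{\lambda a}\int_\tau^\infty\mathcal P(\zeta,v)\,d\tilde\tau$$
has a solution $\zeta=O(tV)$ for large times. Indeed, $\mathcal P$ is a homogeneous cubic, so the right side is a contraction on a suitable ball for the norm $\sup|\zeta|/(tV)$.

Then $e=O((tV)^3)$ and $\dot e=O((tV)^3\omega)$. Defining $ag=q+e/t^2$ gives (4.1) and (6.1).

**The case $\gamma>0$.** With $w=\dot x-u$, system (5.1) is equivalent to
$$bg=q+\dot u+\frac ut,\qquad \dot u+\gamma_0u+\mathcal N=-\frac\mu aq,$$
where
$$\gamma_0=\frac{b\gamma}a,\qquad \mathcal N=\frac ut+\frac{b\eta t}{a\lambda^2}D_M(\dot x-u)u .$$
Solve the equation for $u$ with zero initial value. Since $\langle\mathcal N,u\rangle\ge0$, we have $\frac d{dt}|u|\le-\gamma_0|u|+CV\omega$. The solution is therefore global, and $u=O(V\omega)$.

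Now $tV^2\to0$ and $1/t=O(\omega)$. Successively for $j=1,2$, the product rule gives
$$\mathcal N^{(j)}=o\bigl(|u^{(j)}|+V\omega^{j+1}\bigr).$$
Also $q^{(j)}=O(V\omega^{j+1})$, so the equation differentiated $j$ times yields $u^{(j)}=O(V\omega^{j+1})$.

Since $\omega\to0$, the equation differentiated once now gives $\dot u=-\beta\dot q+o(V\omega^2)$. Substitute this into the formula for $g$ and use $\omega^2=O(1/t)$. This proves (6.1). Only an upper bound on $\eta\|M\|^2$ was used. ∎

## Appendix B. Proof of Lemma 6.2

Assouad's theorem [11] states that if $(X,\varrho)$ is a doubling metric space and $0<\theta<1$, then $(X,\varrho^\theta)$ has a bi-Lipschitz embedding into some Euclidean space. Apply it to $\mathbb R/\mathbb Z$ with $\theta=1/4$ and rescale. We obtain a $1$-periodic map $A$ with $|A|\le1/4$ and
$$c_0|\tau_1-\tau_2|^{1/4}\le|A(\tau_1)-A(\tau_2)|\le|\tau_1-\tau_2|^{1/4}\qquad(|\tau_1-\tau_2|\le1/2).$$
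By periodicity, the upper bound holds for all $\tau_1,\tau_2$.

**Nearby turns.** Let $\varphi$ be a smooth probability density supported in $[-1,1]$. Put $C_1=(4/c_0)^4$ and $h_0=(c_0^2/(4K))^2$, and define
$$B(s)=\int s^{3/4}\varphi\bigl(s^{3/4}(\tau-\log s)\bigr)A(\tau)\,d\tau,\qquad Z(s)=\tfrac14s^{-3/16}\exp(is^{3/4}/C_1).$$
Then $|B(s)-A(\log s)|\le s^{-3/16}$. For $j\ge1$, the $j$-th $s$-derivative of the kernel has integral zero and $L^1$ norm $O(s^{-j/4})$. Subtracting $A(\log s)$ under the integral shows that $B$ satisfies the bounds in (a). The same bounds hold for $Z$.

Let $s_2\ge s_1+1$ and $h\le h_0$, with $s_1$ large. If $h\ge C_1s_1^{-3/4}$, then
$$|B(s_1)-B(s_2)|^2\ge\tfrac14c_0^2h^{1/2}\ge\max\{Kh,\ cs_1^{-7/8}\}.$$
Otherwise, the arguments of $Z(s_1)$ and $Z(s_2)$ differ by an amount between $3s_1^{3/4}h/(4C_1)$ and $1$. Since $h\ge1/(2s_1)$,
$$|Z(s_1)-Z(s_2)|^2\ge cs_1^{9/8}h^2\ge\max\{Kh,\ cs_1^{-7/8}\}.$$

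Put $Y=(B,Z)$, so that $|Y|<1/2$, and define $\Psi_{\rm near}=(\sqrt{1-|Y|^2},Y)$. This curve has unit norm, satisfies (a) and (c), and has positive pairwise inner products.

**Distant turns.** Choose a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Take an integer $n_2>2\Lambda/h_0+2$ and an orthonormal basis $(\mathbf e_j)$ of $\mathbb R^{n_2}$. Set
$$\Psi_{\rm far}(s)=\sum_{j\in\mathbb Z}\chi\Bigl(\frac{2\log s}{h_0}-j\Bigr)\mathbf e_{j\bmod n_2}.$$
This is a unit vector with nonnegative entries, and its $j$-th derivative is $O(s^{-j})$. Its values at $s_1$ and $s_2$ have disjoint supports when $h_0\le h\le\Lambda$.

Inner products multiply under tensor products. Hence $\Psi=\Psi_{\rm near}\otimes\Psi_{\rm far}$ satisfies (a), (b) and (c). ∎
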